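# Quickest Detection in Heterogeneous, Nonnegatively Correlated Markov ON–OFF Processes: An Index Policy Within a Factor of Ten of the Optimal Bayes Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who can observe one of $N$ hidden ON–OFF processes at a time must find an idle one quickly and reliably. We study this problem for independent, stationary two-state Markov processes with nonnegative correlation and known parameters. Each process has its own transition probabilities, observation distributions, and switching time. We show that the optimal Bayes cost of this $N$-dimensional problem lies between $0.8\Phi$ and $8\Phi$, where $\Phi$ is an explicit expression in single-process stopping problems. An index policy comes within a factor of 10 of the optimum. These constants hold for every $N$ and all parameter values. For a nontrivial, strictly feasible false alarm constraint $\zeta$, a mixture of two index policies has false alarm probability at most $(1+\epsilon)\zeta$ and delay within a factor $O(\epsilon^{-3})$ of the minimum. A mixture of two constant-threshold policies meets the constraint itself, with at most four times the minimum delay plus three times the longest correlation time. For identical processes without switching time, all three guarantees are achieved by always observing the process most likely to be idle. This rule is nevertheless not optimal in general, for any $N\ge2$.**

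***Index Terms*—Approximation guarantee, cognitive radio, index policy, ON–OFF process, partially observable Markov decision process (POMDP), quickest detection, restless bandit.**

## I. INTRODUCTION

### A. Searching for an Idle Period

Bayesian quickest detection, as developed by Shiryaev [1], concerns one change in one process. Motivated by spectrum sensing, Zhao and Ye [2] considered instead a collection of processes that alternate between busy and idle. The user takes noisy measurements from one process at a time and must eventually name a process that is idle at that moment.

For infinitely many identical processes, none of which is revisited, the problem is one-dimensional and was solved in [2] by a two-threshold policy. With finitely many processes, the user may have to return to an abandoned process, and the state becomes a vector of $N$ posterior probabilities. For this regime, [2] proposed observing the process with the largest posterior probability of being idle. We call this rule *following the leader*. It was evaluated by simulation, and its optimality was left open. No performance guarantee was given for a fixed finite $N$ or for heterogeneous processes.

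### B. The Finite Regime

Three features make the finite regime difficult.

First, the processes are restless. One that looked busy becomes promising again while the user is elsewhere.

Second, the mean delay can be governed by a rare event. With $N$ slowly varying processes, the probability that all are initially busy is exponentially small, but the wait in that event may dominate the expectation (see Section VI). A guarantee on the long-run rate of finding idle periods does not control such a cost.

Third, the reliability at which the user should declare depends on what the other processes may offer. Evidence also decays, so an opportunity that is declined can be lost.

### C. Main Results

We show that, up to a universal constant, the problem decomposes into one-dimensional problems. The results assume independent, stationary, nonnegatively correlated Markov processes with known parameters. Observations are conditionally independent, and a switching time depends only on the process being switched to.

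To process $i$ we attach a random variable $W_i$, its *effective cost*, obtained from a stopping problem in that process alone. A scalar equation gives a number $M$, the effective cost of waiting for the processes to recover. With
$$\Phi=\mathbb E\min\{M,W_1,\ldots,W_N\},$$
Theorems 1 and 2 show that the optimal Bayes cost satisfies
$$\tfrac45\,\Phi\le V^*\le 8\,\Phi .$$
The upper bound is attained by a policy that selects a process by an index and runs a two-threshold test on it.

Theorem 3 treats the original objective of minimizing delay under a false alarm constraint $\zeta$, assumed nontrivial and strictly feasible. Let $D^*(\zeta)$ be the minimum delay. We achieve delay $260\epsilon^{-3}D^*(\zeta)$ at false alarm probability $(1+\epsilon)\zeta$. We also achieve delay $4D^*(\zeta)+3/r_{\min}$ at false alarm probability $\zeta$, where $1/r_{\min}$ is the longest correlation time.

Theorem 4 and Proposition 1 address the question left in [2]. For identical processes without switching time, following the leader is not always optimal, but with suitable declaration thresholds it has all of the above guarantees. For heterogeneous processes it can be arbitrarily bad.

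### D. Other Related Work

When unobserved alternatives are frozen, exact solutions are known for quickest search [3], Pandora's problem [4], and the multi-token Markov game [5]. Our index is a version of the grade in [5]. With switching costs, index policies are no longer optimal [6], but Li and Liu [7] proved that one is within a constant factor.

An optional declaration turns the frozen problem into a bandit superprocess, whose cost is bounded below by the Whittle integral [8], [9]. Its expression through random surrogate costs, and approximation results based on it, appear in [10] and [11]. Our $W_i$ is this surrogate cost, and Theorem 1 extends the bound to restless processes. Ke and Villas-Boas [12] showed that, with two static alternatives, it can be best to examine the less promising one. Proposition 1 uses the same effect.

For restless bandits, the closest work is that of Guha, Munagala, and Shi [13]. They obtained a factor $2+\epsilon$ for the long-run average reward of ON–OFF arms observed without noise, and they also treated switching costs. From them we take the idea of balancing the value of sampling against the value of waiting. The constant-threshold policy of Section IV adapts their policy and potential argument. Noisy observations are studied in [14] for discounted reward, under restrictions on the parameters. Search for a single target is treated in [15] for a hidden Markov anomaly and in [16] for a static signal in Gaussian noise.

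To our knowledge, no constant-factor guarantee was known for the stopping problem studied here. The main new ingredients are a product potential that accounts for rare long waits (Lemma 2) and a bound on the loss from declined opportunities (Lemma 3).

## II. A SINGLE PROCESS WITH A QUITTING OPTION

A process is busy (0) or idle (1). In each slot it leaves the busy state with probability $p_B>0$ and the idle state with probability $p_I>0$. Put
$$r=p_B+p_I,\qquad \omega=p_B/r .$$
Thus $\omega$ is the stationary probability of being idle. As in [2], we assume $r\le1$. Given the states, observations are independent, with density $f_0$ or $f_1$ according to the current state. These are arbitrary densities with respect to a common measure.

Let $\lambda$ be the posterior probability of being idle, called the belief. A slot without an observation changes it to
$$\mathcal T\lambda=(1-r)\lambda+r\omega .$$
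A slot with observation $X$ changes it to $pf_1(X)/[pf_1(X)+(1-p)f_0(X)]$, where $p=\mathcal T\lambda$. Write $Ku(\lambda)$ for the expectation of a function $u$ at this new belief.

The new belief has mean $\mathcal T\lambda$. Hence, for concave nonincreasing $u$,
$$Ku(\lambda)\le u(\mathcal T\lambda),\qquad\text{and}\qquad u(\mathcal T\lambda)\le u(\lambda)\ \text{ if }\lambda\le\omega. \tag{1}$$

An observation costs 1 and a false alarm costs $\gamma>0$, so the expected cost of declaring is
$$y(\lambda)=\gamma(1-\lambda).$$
Suppose that the user may also *quit* at cost $g\ge0$. The minimum expected cost $\phi(\lambda;g)$ satisfies
$$\phi(\lambda;g)=\min\{g,Q(\lambda;g)\},\qquad Q(\lambda;g)=\min\{y(\lambda),\,1+K\phi(\lambda;g)\}. \tag{2}$$
If switching to the process takes $s\ge0$ slots, define
$$\psi(\lambda;g)=\min\{g,\,s+\phi(\lambda;g)\},\qquad \nu(\lambda)=\min\{g\ge0:\ s+Q(\lambda;g)\le g\}. \tag{3}$$
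We call $\nu(\lambda)$ the *index*. It is the smallest quitting cost at which switching to the process is worthwhile.

*Lemma 1:*

L1.1: $\phi$ and $\psi$ are concave and nonincreasing in $\lambda$. They are concave, nondecreasing, and 1-Lipschitz in $g$. The operator $K$ maps nonincreasing functions to nonincreasing functions.

L1.2: $\nu$ is nonincreasing. If $g\ge\nu(\lambda)$, then $\phi(\lambda;g)=Q(\lambda;g)$ and $\psi(\lambda;g)=s+\phi(\lambda;g)$. If $g\le\nu(\lambda)$, then $\psi(\lambda;g)=g$.

L1.3: There are random variables $W(\lambda)\ge\nu(\lambda)$ and $W'(\lambda)\ge0$ such that, for all $g\ge 0$,
$$\psi(\lambda;g)=\mathbb E\min\{g,W(\lambda)\},\qquad \phi(\lambda;g)=\mathbb E\min\{g,W'(\lambda)\}.$$

L1.4: If $g\ge\nu(\omega)$, then for all $M\ge0$ and all $\lambda$,
$$\phi(\lambda;M)\le(1+rM)\,\phi(\lambda;g)+M\,\frac{1-\lambda}{1-\omega}.$$

*Proof:* See Appendix A. ∎

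## III. QUICKEST DETECTION IN MULTIPLE PROCESSES: THE BAYES COST

### A. Problem Statement

Consider $N$ independent processes of the above type, each started in its stationary distribution. A subscript $i$ marks the quantities of process $i$, including its switching time $s_i\in\{0,1,2,\ldots\}$. The user is tuned to at most one process, and initially to none. There are four actions.

1. *Switch to $i$:* spend $s_i$ slots untuned, and then become tuned to $i$.
2. *Continue:* spend one slot observing the tuned process.
3. *Declare:* announce that the tuned process is idle, and stop.
4. *Pause:* spend one slot untuned.

Pausing is only a convenience, since its effect can be obtained by discarding an observation. With identical processes and $s_i=0$, this is the finite regime of [2].

A policy $\pi$ may use the whole history and may randomize. It takes finitely many actions of zero duration in each slot. Let $\tau$ be the declaration time, let $D(\pi)=\mathbb E\tau$, and let $P_e(\pi)$ be the probability that the declared process is busy at time $\tau$. The optimal Bayes cost is
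$$V^*=\inf_\pi\,\{D(\pi)+\gamma P_e(\pi)\}.$$
Note that $\gamma P_e(\pi)$ is the expectation of $y$ at the final belief of the declared process.

### B. A Lower Bound

Random variables from L1.3 that belong to different processes are always taken to be independent. Let $W_i=W_i(\omega_i)$ and
$$q_i(g)=1-\frac{\psi_i(\omega_i;g)}{g}=\mathbb E\,(1-W_i/g)^+ .$$
For a parameter $\kappa>0$, define $M$ by
$$M\Big[1-\prod_{i=1}^N\big(1-r_i\,q_i(M)\big)\Big]=\kappa. \tag{4}$$
The left side is continuous, grows from 0 to $\infty$, and is strictly increasing where it is positive. Hence $M$ exists and is unique. We abbreviate $q_i=q_i(M)$ and set
$$\Phi_\kappa=\mathbb E\min\{M,W_1,\ldots,W_N\}. \tag{5}$$

To interpret (4), note that process $i$ is redrawn from its stationary distribution with probability $r_i$ in each slot. A fresh copy of it saves a fraction $q_i$ of a cost $M$. Thus $M$ is the cost level at which one slot of recovery is valued at $\kappa$.

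*Theorem 1:* For every $\kappa>0$ and every policy $\pi$,
$$(1+\kappa)D(\pi)+\gamma P_e(\pi)\ge\Phi_\kappa .$$

*Proof:* See Appendix B. ∎

### C. An Index Policy

Fix parameters $c>\kappa$ and $B>0$, and put
$$A=\frac{1+2c}{1-\kappa/c}.$$
The policy ignores processes with $q_i=0$, whose removal changes neither $M$ nor $\Phi_\kappa$. From now on, sums and products run over the remaining processes, which satisfy $\nu_i(\omega_i)<M$.

Call process $i$ *slow* if $r_iM\le c$ and *fast* otherwise. Call it *ready* at belief $\lambda_i$ if $\psi_i(\lambda_i;M)<M$. A ready process has $\nu_i(\lambda_i)<M$, and any other has $W_i(\lambda_i)\ge M$.

Define $\chi_i$ by taking the concave function $s_i+\phi_i(\cdot\,;M)$ and replacing its part on $[0,\omega_i]$ by a supporting line at $\omega_i$.

*Lemma 2:* For each process, with the subscript omitted:

L2.1: $\chi$ is concave and nonincreasing, $\chi\ge s+\phi(\cdot\,;M)$, and $\chi(\omega)=\psi(\omega;M)=M(1-q)$.

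L2.2: If the process is not ready at $\lambda$, then $\chi(\lambda)\ge M$ and $\chi(\mathcal T\lambda)\le(1-rq)\chi(\lambda)$.

L2.3: If $\lambda\le\omega$ or $\phi(\lambda;M)=1+K\phi(\lambda;M)$, then $K\chi(\lambda)\le\chi(\lambda)$. If $\lambda>\omega$ and $\phi(\lambda;M)=y(\lambda)$, then $K\chi(\lambda)\le\chi(\lambda)+\gamma p_I$.

*Proof:* See Appendix C. ∎

The policy $\pi^{\rm ind}$ repeats the following steps. Each repetition begins with $\lambda_j\le\omega_j$ for all $j$.

*1) Selection:* If some slow process is ready, select the ready slow process with the smallest index. Otherwise, select the ready fast process with the smallest index. If no process is ready, pause and repeat this step.

*2) Thresholds:* Let $i$ be the selected process. From the current beliefs, form
$$\Gamma=\min\big\{M,\ W_j(\lambda_j):\ j\ne i,\ j\text{ slow}\big\}.$$
For $g<M$, $\Pr[\Gamma>g]$ is the product of the right derivatives $\partial_g\psi_j(\lambda_j;g)$ over these $j$. Define a measure $\mu$ and a number $b$ by
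$$\mu=A\prod_{j\ne i,\ j\text{ fast}}\frac{\psi_j(\lambda_j;M)}{M}\cdot\operatorname{Law}(\Gamma),\qquad b=B\prod_{j\ne i}\frac{\chi_j(\lambda_j)}{M}.$$
They stay fixed until the next selection. Put
$$h(\lambda)=\int\phi_i(\lambda;g)\,\mu(dg)+b\,\chi_i(\lambda), \tag{6}$$
$$\Delta(\lambda)=\int[\psi_i(\lambda;g)-\phi_i(\lambda;g)]\,\mu(dg)=\int\min\{g-\phi_i(\lambda;g),\,s_i\}\,\mu(dg). \tag{7}$$

*3) Visit:* Switch to $i$. At each subsequent belief $\lambda$ of this process, apply the first rule that fits.

- If $y(\lambda)\le h(\lambda)$, declare.
- If this visit has taken an observation, $\lambda\le\omega_i$, and $\Delta(\lambda)\le(1+c)s_i$, return to Step 1.
- Otherwise, continue.

The function $h-y$ is concave and is nonnegative at $\lambda=1$, and $\Delta$ is nondecreasing. Each visit is therefore a two-threshold test on a single belief.

*Lemma 3:* Whenever a visit continues at belief $\lambda$, we have $K_ih(\lambda)\le h(\lambda)-c$.

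*Proof:* See Appendix C. ∎

*Theorem 2:* For every $\gamma>0$,
$$\min\{c,B\kappa\}\,D(\pi^{\rm ind})+\gamma P_e(\pi^{\rm ind})\le(A+B)\,\Phi_\kappa. \tag{8}$$
In particular, with $\kappa=1/4$, $c=1$, and $B=4$,
$$\tfrac45\,\Phi_{1/4}\ \le\ V^*\ \le\ D(\pi^{\rm ind})+\gamma P_e(\pi^{\rm ind})\ \le\ 8\,\Phi_{1/4}\ \le\ 10\,V^* .$$

*Proof:* See Appendix D. ∎

## IV. QUICKEST DETECTION IN MULTIPLE PROCESSES: THE RELIABILITY CONSTRAINT

Let $\zeta_{\min}$ be the infimum of $P_e$ over policies with finite mean delay, and let
$$D^*(\zeta)=\inf\{D(\pi):P_e(\pi)\le\zeta\},\qquad r_{\min}=\min_{1\le i\le N} r_i .$$
A constant factor in Bayes cost allows a constant factor in false alarm probability. We now remove most or all of that loss.

Besides $\pi^{\rm ind}$, we use a *constant-threshold policy* $\pi^{\rm th}$, defined with $\kappa=1$. It switches to any ready process, and pauses if there is none. While tuned to process $i$, it declares if $\phi_i(\lambda;M)=y(\lambda)$. Otherwise it makes a new selection if $\phi_i(\lambda;M)=M$, and continues in the remaining case. By L1.1, each process has two thresholds that do not change over time.

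A *mixture* of two policies chooses between them by one coin toss at time 0.

*Theorem 3:* Suppose that $\zeta_{\min}<\zeta<1$ and $D^*(\zeta)>0$.

(a) For every $\epsilon\in(0,1]$, some mixture of two index policies satisfies
$$P_e\le(1+\epsilon)\zeta,\qquad D\le260\,\epsilon^{-3}D^*(\zeta).$$

(b) Some mixture of two constant-threshold policies satisfies
$$P_e\le\zeta,\qquad D\le4D^*(\zeta)+3/r_{\min}.$$

In each case the two policies differ only in the value of $\gamma$.

*Proof:* See Appendix E. ∎

For a fixed system in which $D^*(\zeta)\to\infty$ as $\zeta\downarrow\zeta_{\min}$, part (b) gives an asymptotic delay ratio of at most 4 under the same constraint.

## V. FOLLOWING THE LEADER

A policy *follows the leader* if, in every slot before it declares, it observes a process with the largest belief.

*Theorem 4:* Suppose that the processes are identical and $s_i=0$. Then the guarantees of Theorems 2 and 3 are achieved by policies that follow the leader. For Theorem 3(b), the user declares on the leader as soon as its belief reaches a constant threshold, chosen at time 0 from two values.

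*Proof:* See Appendix F. ∎

The thresholds in Theorem 4 are those constructed above. We make no claim for the choice $1-\zeta$ used in the simulations of [2].

The next result shows that Theorem 4 cannot be strengthened to exact optimality, and that it fails for heterogeneous processes.

*Proposition 1:* Let all switching times be zero.

(a) For every $N\ge2$, there are $N$ identical processes and a cost $\gamma$ for which no policy that follows the leader is Bayes optimal, whatever its declaration rule.

(b) For two heterogeneous processes, the ratio of the Bayes cost of the best such policy to $V^*$ can be arbitrarily large.

*Proof:* See Appendix F. ∎

## VI. AN EXAMPLE

Take $N$ identical processes, observed without noise and with no switching time. Let $m_B=1/p_B$ be the mean busy time, and let $\gamma\ge m_B+1/(1-\omega)$. Solving (2) gives
$$\phi(\omega;g)=\min\{g,\ 1+(1-\omega)\min(g,m_B)\}.$$
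Thus $W_i$ equals $1/\omega$ with probability $\omega$ and $m_B$ otherwise, and
$$\Phi_{1/4}=\frac1\omega+(1-\omega)^N\Big(\min\{M,m_B\}-\frac1\omega\Big).$$

Apply $Nx/(1+Nx)\le1-(1-x)^N\le Nx$ to (4). The last factor above is then at most $m_B/(3N)$. It is at least $m_B/(4N)$ unless $M>m_B$, in which case $m_B\le3/(2\omega)$. Therefore, up to universal constant factors,
$$V^*\asymp\frac1\omega+(1-\omega)^N\,\frac{m_B}{N}.$$
The first term is the cost in the infinite regime. The second is the wait when all processes are busy, and it dominates when busy periods are long enough. Formula (5) gives the corresponding answer for noisy and heterogeneous systems.

## VII. CONCLUSION

For finitely many independent, nonnegatively correlated Markov ON–OFF processes, single-process stopping problems determine the optimal Bayes cost within a factor of 10. They also yield a policy with that guarantee.

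We have not found the exactly optimal policy, and we do not claim that the constants are sharp. It remains open whether the slack in Theorem 3(a) and the additive term in Theorem 3(b) can be removed simultaneously. Nongeometric busy and idle times are also outside the present analysis.

## APPENDIX A: PROOF OF LEMMA 1

*L1.1.* A test consists of a stopping time for the observations and a decision to declare or quit. Terminal costs are bounded, so $\phi$ is the infimum over tests of bounded length. The cost of each such test is affine in $\lambda$, and affine in $g$ with slope in $[0,1]$. This gives the concavity of $\phi$ and its properties in $g$.

The updated belief is nondecreasing in $p=\mathcal T\lambda$ and in the likelihood ratio $f_1(X)/f_0(X)$. This ratio is stochastically larger under $f_1$ than under $f_0$, so its distribution increases stochastically with $p$. Since $r\le1$, $p$ is nondecreasing in $\lambda$. Thus $K$ preserves nonincreasing functions.

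Iterating (2) from $\min\{g,y\}$ now shows that $\phi$ is nonincreasing in $\lambda$. All these properties pass to $\psi$.

*L1.2.* The function $Q$ is bounded, nonincreasing in $\lambda$, and 1-Lipschitz in $g$. Hence $g-Q(\lambda;g)$ is continuous in $g$ and nondecreasing in both variables. It follows that $\nu$ is well defined and nonincreasing. It also follows that $s+Q\le g$ for $g\ge\nu$ and $s+Q\ge g$ for $g\le\nu$. Substitute these inequalities in (2) and (3).

*L1.3.* As functions of $g$, both $\phi$ and $\psi$ are bounded and vanish at 0. By L1.1, their right derivatives are the tail functions of nonnegative random variables. Integration gives the two representations. The identity $\psi(\lambda;\nu(\lambda))=\nu(\lambda)$ forces $W(\lambda)\ge\nu(\lambda)$.

*L1.4.* Let $H(\lambda)$ be the right side of the inequality, and consider the following test.

- If $\lambda\le\omega$, quit. Here $H(\lambda)\ge M$.
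- If $\lambda>\omega$ and $\phi(\lambda;g)=y(\lambda)$, declare. Here $H(\lambda)\ge y(\lambda)$.
- Otherwise, observe.

In the last case $g\ge\nu(\omega)\ge\nu(\lambda)$, so $\phi(\lambda;g)=1+K\phi(\lambda;g)$. Hence
$$KH(\lambda)-H(\lambda)=-(1+rM)+rM\,\frac{\lambda-\omega}{1-\omega}\le-1 .$$
By optional stopping, this test has finite mean length, and its expected cost with quitting cost $M$ is at most $H(\lambda)$.

## APPENDIX B: PROOF OF THEOREM 1

Assume $D(\pi)<\infty$. At each moment, let $U$ be the expected minimum of $M$ and one independent variable for each process. The variable is $W'_i(\lambda_i)$ for the tuned process and $W_j(\lambda_j)$ for an untuned one. Then $0\le U\le M$, and initially $U=\Phi_\kappa$.

By L1.3, conditioning on all variables but one writes $U$ as an average of $\phi_i(\lambda_i;g)$, or of $\psi_j(\lambda_j;g)$, over levels $g\le M$. We use this to follow $U$ one process at a time.

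*Tuning.* Since $\phi_i\le\psi_i\le s_i+\phi_i$, leaving a process does not decrease $U$. Becoming tuned to $i$ decreases it by at most $s_i$.

*Unobserved processes.* For $g\le M$, concavity in $g$ gives
$$\psi_j(\omega_j;g)\ge(1-q_j)g\ge(1-q_j)\psi_j(\lambda;g).$$
Concavity in $\lambda$ then gives
$$\psi_j(\mathcal T_j\lambda;g)\ge(1-r_j)\psi_j(\lambda;g)+r_j\psi_j(\omega_j;g)\ge(1-r_jq_j)\,\psi_j(\lambda;g).$$
In one slot, the unobserved processes therefore multiply $U$ by at least $\prod_j(1-r_jq_j)$. By (4), they decrease it by at most $\kappa$.

*Observation.* Since $\phi_i\le1+K_i\phi_i$, updating the observed process decreases $U$ by at most 1 in expectation.

Thus every action decreases $U$ in expectation by at most $1+\kappa$ times its duration. When process $i$ is declared, $U\le y(\lambda_i)$ because $\phi_i\le y$. Optional stopping gives $\Phi_\kappa\le(1+\kappa)D(\pi)+\gamma P_e(\pi)$.

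## APPENDIX C: PROOFS OF LEMMAS 2 AND 3

### A. Proof of Lemma 2

L2.1 follows from the construction, L1.1, and $\nu(\omega)<M$.

For L2.2, $\psi(\lambda;M)=M$ implies $\lambda<\omega$ and $\chi(\lambda)\ge M$. Since $\chi$ is affine on $[0,\omega]$,
$$\chi(\mathcal T\lambda)=(1-r)\chi(\lambda)+rM(1-q)\le(1-rq)\chi(\lambda).$$

For L2.3, the case $\lambda\le\omega$ follows from (1). Let $\lambda>\omega$, write $\phi$ for $\phi(\cdot\,;M)$, and put $e=\chi-s-\phi$. The function $e$ is nonnegative and convex on $[0,\omega]$ and vanishes on $[\omega,1]$. It is therefore nonincreasing. By L1.1 and (1),
$$Ke(\lambda)\le Ke(\omega)\le\chi(\omega)-s-K\phi(\omega)=\phi(\omega)-K\phi(\omega)\le1 .$$
If $\phi(\lambda)=1+K\phi(\lambda)$, it follows that
$$K\chi(\lambda)=s+\phi(\lambda)-1+Ke(\lambda)\le\chi(\lambda).$$
If instead $\phi(\lambda)=y(\lambda)$, then $\mathcal T\lambda\ge\omega$ gives
$$K\chi(\lambda)\le s+\phi(\mathcal T\lambda)\le s+y(\mathcal T\lambda)\le\chi(\lambda)+\gamma p_I .$$
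The last step uses
$$y(\mathcal T\lambda)=y(\lambda)+\gamma r(\lambda-\omega)\le y(\lambda)+\gamma p_I. \tag{9}$$

### B. Two Properties of $\mu$

Let $J$ be a set of processes with $r_j\ge\theta$ for $j\in J$, where $0<\theta\le1$. The function $t\mapsto1-\prod_{j\in J}(1-tq_j)$ is concave on $[0,1]$ and vanishes at 0. By (4), its value at $\theta$ is at most $\kappa/M$. Hence
$$\prod_{j\in J}(1-q_j)\ge1-\frac{\kappa}{\theta M}. \tag{10}$$

If there are fast processes, apply (10) to them with $\theta=c/M$. Since $\lambda_j\le\omega_j$ at a selection, we have $\psi_j(\lambda_j;M)/M\ge1-q_j$. In all cases, the total mass of $\mu$ therefore satisfies
$$|\mu|\ge A(1-\kappa/c)=1+2c. \tag{11}$$

Let $\lambda_i^\circ\le\omega_i$ be the belief of process $i$ when it is selected. The selection rule and L1.3 give
$$\operatorname{supp}\mu\subseteq[\nu_i(\lambda_i^\circ),M]\subseteq[\nu_i(\omega_i),M]. \tag{12}$$
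If $i$ is fast, no slow process is ready, and $\mu$ is concentrated at $M$.

### C. Proof of Lemma 3

Omit the subscript $i$, and write $y=y(\lambda)$ and $d=\gamma p_I$. Divide the levels in $[0,M]$ according to the optimal action in (2):
$$\mathcal D=\{g:\phi(\lambda;g)=y\},\qquad \mathcal C=\{g\notin\mathcal D:\phi(\lambda;g)=1+K\phi(\lambda;g)\}.$$
At every other level, $\phi(\lambda;g)=g$. The policy has not declared, so $y>h(\lambda)\ge y\,\mu(\mathcal D)$. Thus $y>0$ and $\mu(\mathcal D)<1$.

*Case 1: $\lambda\le\omega$.* We first show that $\mu(\mathcal C\cup\mathcal D)\ge1+c$.

At the first observation of the visit, $\lambda\ge\lambda^\circ$. By (12) and L1.2, the set $\mathcal C\cup\mathcal D$ then carries all of $\mu$, and (11) applies. At a later observation, the visit has not ended, so
$$(1+c)s<\Delta(\lambda)\le s\,\mu(\mathcal C\cup\mathcal D).$$
This forces $s>0$ and gives the claim.

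It follows that $\mu(\mathcal C)\ge c$. By (1), no term of $h$ increases in expectation, and each level in $\mathcal C$ contributes a decrease of 1. Hence $Kh(\lambda)\le h(\lambda)-c$.

*Case 2: $\lambda>\omega$.* By (12) and L1.2, the set $\mathcal C\cup\mathcal D$ contains $M$ and carries all of $\mu$.

If $M\in\mathcal C$, then $\mathcal D$ is empty, because $\phi$ is nondecreasing in $g$. By L2.3 and (11), $Kh(\lambda)\le h(\lambda)-|\mu|\le h(\lambda)-c$.

Suppose now that $M\in\mathcal D$. Put $x=\mu(\mathcal D)+b$ and $z=\mu(\mathcal C)$, so that $x+z\ge1+2c$. For $g\in\mathcal D$, (9) gives $K\phi(\lambda;g)\le Ky(\lambda)\le y+d$. Together with L2.3, this yields
$$h(\lambda)-Kh(\lambda)\ge z-dx. \tag{13}$$
Since $\chi(\lambda)\ge y$, the decision not to declare implies
$$y>xy+\int_{\mathcal C}\phi(\lambda;g)\,\mu(dg). \tag{14}$$
In particular $x<1$. The process must then be slow, since otherwise $x\ge|\mu|>1$.

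If $d\le c$, then
$$z-dx\ge(x+z)-(1+c)x\ge c .$$

If $d>c$, apply L1.4. We have $\phi(\lambda;M)=y$, $rM\le c$, and $(1-\lambda)/(1-\omega)=ry/d$. Thus, for all $g$ in the support of $\mu$,
$$y\le(1+c)\,\phi(\lambda;g)+\frac{c}{d}\,y .$$
Substituting in (14) gives
$$x+\frac{d-c}{d(1+c)}\,z<1,$$
which rearranges to
$$c\,(z-dx)>d\,(x+z-1-c)\ge dc .$$
Hence $z-dx>d>c$. In both cases, (13) completes the proof.

## APPENDIX D: PROOF OF THEOREM 2

For a belief vector $\Lambda$, define
$$F(\Lambda)=\mathbb E\min\{M,\ W_j(\lambda_j):j\text{ slow}\}\prod_{j\text{ fast}}\frac{\psi_j(\lambda_j;M)}{M},$$
$$L(\Lambda)=M\prod_j\frac{\chi_j(\lambda_j)}{M},\qquad \Psi=AF+BL .$$
These functions are nonnegative, and they are concave and nonincreasing in each belief.

For $0\le u\le M$ and $w\ge0$, we have $\min\{u,w\}\ge u\min\{M,w\}/M$. Apply this in (5), first to the fast processes and then to all processes. By independence, at the initial belief vector $\Lambda_0$,
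$$F(\Lambda_0)\le\Phi_\kappa,\qquad L(\Lambda_0)=M\prod_j(1-q_j)\le\Phi_\kappa. \tag{15}$$

Suppose that process $i$ is selected, and hold the other beliefs at their values at that moment. As a function of the $i$th belief,
$$\Psi=\int\psi_i(\lambda;g)\,\mu(dg)+b\,\chi_i(\lambda)=h(\lambda)+\Delta(\lambda). \tag{16}$$
For a slow process this follows from L1.3. For a fast one it follows from $\Gamma=M$.

Define the *potential* to be $\Psi(\Lambda)$ at Step 1, and $h(\lambda_i)+(1+c)s_i$ while the user is tuned to $i$ during a visit. We examine each action.

*Pause.* No process is ready. By L2.2, $L\ge M$, and the pause multiplies $L$ by at most $\prod_j(1-r_jq_j)$. By (4), $L$ falls by at least $\kappa$. No belief decreases, so $F$ does not increase. The potential falls by at least $B\kappa$.

*Switch.* By (12) and L1.2, $\Delta(\lambda_i^\circ)=|\mu|s_i$. The belief of process $i$ does not decrease during the switch, and $h$ is nonincreasing. By (11) and (16), the potential falls by at least $(|\mu|-1-c)s_i\ge cs_i$.

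*Continue.* By Lemma 3, the potential falls by at least $c$ in expectation.

*End of a visit.* Here $\Delta(\lambda_i)\le(1+c)s_i$, so the potential is at least the value in (16). The other beliefs have not decreased since the selection, so the current value of $\Psi$ is no larger. All beliefs again satisfy $\lambda_j\le\omega_j$.

*Declare.* The potential is at least $h(\lambda_i)\ge y(\lambda_i)$.

The potential is nonnegative and falls in expectation by at least $\min\{c,B\kappa\}$ per slot. Every visit that does not declare lasts at least one slot. Optional stopping therefore shows that $D(\pi^{\rm ind})<\infty$ and that the left side of (8) is at most $\Psi(\Lambda_0)$. Now (15) gives (8).

For $\kappa=1/4$, $c=1$, and $B=4$, we have $A=4$ and $\min\{c,B\kappa\}=1$. The remaining inequalities follow from Theorem 1.

## APPENDIX E: PROOF OF THEOREM 3

*Lemma 4:* Let $G>0$, $a,a'\ge0$, and $\theta\in[1,2]$. Suppose that for every $\gamma>0$ there is a policy $\pi_\gamma$ such that, for all $\pi$ with finite mean delay,
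$$G\,D(\pi_\gamma)+\gamma P_e(\pi_\gamma)\le G\,[aD(\pi)+a']+\gamma\theta P_e(\pi). \tag{17}$$
Then for every $\zeta\in(\zeta_{\min},1)$ and $\delta>0$, a mixture of two of these policies has
$$P_e\le\theta\zeta,\qquad D\le aD^*(\zeta)+a'+2\delta/G .$$

*Proof:* Put
$$u_\gamma=G\,[D(\pi_\gamma)-aD^*(\zeta)-a'],\qquad v_\gamma=P_e(\pi_\gamma)-\theta\zeta .$$
Then $|v_\gamma|\le2$, and (17) gives $u_\gamma\le-\gamma v_\gamma$. Applying (17) to a policy with $P_e<\zeta$ shows that $v_\gamma\le0$ for large $\gamma$.

Let $k\ge1$ be the smallest integer with $v_{k\delta}\le0$. If $k=1$, then $u_\delta\le2\delta$, and $\pi_\delta$ suffices. Otherwise, mix $\pi_{(k-1)\delta}$ and $\pi_{k\delta}$, with weight $\alpha$ on the latter, so that the mean of $v$ is zero. The mean of $u$ is then at most $-\alpha\delta v_{k\delta}\le2\delta$. ∎

*Part (a).* Put $t=\epsilon/5$, and choose $c=B=t$ and $\kappa=t^2$. Then $\min\{c,B\kappa\}=t^3$, and
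$$A+B=1+\frac{3t}{1-t}+t<1+\epsilon .$$
By (8) and Theorem 1, condition (17) holds with $G=t^3$, $\theta=A+B$, $a'=0$, and
$$a=(A+B)(1+t^2)\,t^{-3}<260\,\epsilon^{-3}.$$
Since $D^*(\zeta)>0$, Lemma 4 with small $\delta$ gives the result.

*Part (b).* Take $\kappa=1$ and use the potential
$$\Psi'=M+\frac12\sum_j\big[\psi_j(\lambda_j;M)+\chi_j(\lambda_j)-2\chi_j(\omega_j)\big], \tag{18}$$
with $\phi_i$ in place of $\psi_i$ for the tuned process. Initially $\Psi'=M$.

The policy $\pi^{\rm th}$ leaves a process only when $\phi_i(\lambda_i;M)=M$, which implies $\lambda_i<\omega_i$. Every untuned process therefore has $\lambda_j\le\omega_j$. Its term in (18) is nonnegative and does not increase while it is unobserved. Since $\chi_i(\omega_i)\le M$, we also have $\Psi'\ge0$. The actions have the following effects.

- Switching to a ready process lowers $\Psi'$ by at least $s_i/2$, by L1.2.
- An observation is taken only where $\phi_i=1+K_i\phi_i$. By L2.3, it lowers $\Psi'$ by at least $1/2$ in expectation.
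- Leaving a process does not change $\Psi'$, because then $\psi_i=\phi_i=M$.
- A pause lowers $\Psi'$ by at least $\frac12M\sum_jr_jq_j\ge\frac12$, by L2.2 and (4).
- At a declaration, $\phi_i=y$ and $\chi_i\ge y$, so $\Psi'\ge y$.

Optional stopping gives
$$\tfrac12D(\pi^{\rm th})+\gamma P_e(\pi^{\rm th})\le M. \tag{19}$$
By the second inequality in (15), and by (10) with $\theta=r_{\min}$, we have $M\le\Phi_1+1/r_{\min}$. Theorem 1 then gives, for every $\pi$,
$$M\le2D(\pi)+\gamma P_e(\pi)+1/r_{\min}.$$
Thus (17) holds with $G=1/2$, $a=4$, $a'=2/r_{\min}$, and $\theta=1$. Apply Lemma 4 with $\delta=1/4$, and use $r_{\min}\le1$.

## APPENDIX F: PROOFS OF THEOREM 4 AND PROPOSITION 1

### A. Proof of Theorem 4

Identical processes are all slow or all fast, and their common index is nonincreasing. Step 1 of $\pi^{\rm ind}$ may therefore always select a leader. Since $s=0$, a visit continues after an observation only if the belief exceeds $\omega$. The observed process is then still the leader.

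Replace each pause by an observation of a leader. Since $\Psi$ is concave in each belief, its expected decrease is still at least $B\kappa$.

This observation may raise that one belief above $\omega$. The process is then ready and is selected next. The other beliefs are at most $\omega$, so (11) holds and $\operatorname{supp}\mu\subseteq[\nu(\omega),M]$. Every observation of the ensuing visit falls under Case 2 of Lemma 3, whose proof applies unchanged. The switch takes no time and does not change the potential, because $\Delta=0$.

Hence (8) holds for the modified policy, and Theorem 3(a) follows as before. Moving the final declaration to a current leader can only reduce $P_e$.

For Theorem 3(b), let $\kappa=1$. The function $y-\phi(\cdot\,;M)$ is convex and nonnegative and vanishes at 1, so its zero set is an interval $[\eta,1]$. Follow the leader until its belief enters this interval. All other beliefs remain at most $\omega$.

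Before the declaration, there are two possibilities. If the leader satisfies $\phi=1+K\phi$, then (18) falls by at least $1/2$ in expectation, as before. Otherwise no process is ready, and by concavity the observation lowers (18) in expectation at least as much as a pause would. Thus (19) holds, and Lemma 4 completes the proof.

### B. Proof of Proposition 1

*Part (a).* Take binary observations with $f_0(1)=0$ and $f_1(1)=1/2$. Let $\omega=r=\epsilon$ and $\gamma=6/\epsilon$, so that $p_B=\epsilon^2$. We fix $N$ and let $\epsilon\to0$. Minimizing the Bayes cost is the same as maximizing
$$R=\gamma(1-P_e)-D .$$

Consider the policy that observes each of the processes $2,\ldots,N$ twice and declares at the first observation equal to 1. If there is no such observation, it declares process 1. It achieves
$$R=6+\tfrac52(N-1)+O(\epsilon). \tag{20}$$

Now take a policy that follows the leader. By conditioning on its randomization, it suffices to bound $R$ for deterministic policies with $R\ge0$.

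A correct declaration requires some process to have been idle by time $\tau$. Hence $1-P_e\le N\epsilon+N\epsilon^2D$, and $R\ge0$ gives $D\le12N$ for small $\epsilon$.

Let $n$ be the number of observations taken when all of them equal 0. All processes stay busy for the first $13N$ slots with probability $1-O(\epsilon)$. It follows that $n<13N$ for small $\epsilon$, and that $D\ge n-O(\epsilon)$.

Along this all-zero path, let $n_i$ be the number of observations of process $i$, and let $j$ be the declared process. A process observed $k$ times has belief $\epsilon2^{-k}(1+O(\epsilon))$. The leader is therefore always a least observed process, and any two of the $n_i$ differ by at most 1.

The policy is correct only if a 1 occurs among these $n$ observations, or if none occurs and $j$ is idle at time $n$. Thus
$$1-P_e\le\epsilon\Big[1+\sum_{i\ne j}(1-2^{-n_i})\Big]+O(\epsilon^2),$$
and so
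$$R\le6-n_j+\sum_{i\ne j}\big[6(1-2^{-n_i})-n_i\big]+O(\epsilon).$$
The error terms depend only on $N$ and $\epsilon$.

Each bracket is at most $5/2$, and is at most 2 if $n_i\le1$. Either $n_j\ge1$, or $n_j=0$ and every $n_i\le1$. In both cases $R$ falls short of (20) by at least $1/2-O(\epsilon)$.

*Part (b).* Let process 1 have $\omega_1=1/2$ and uninformative observations. Let process 2 have $\omega_2=1/3$, $r_2=1$, and noiseless observations. A policy that follows the leader never observes process 2, so its cost is at least $\gamma/2$. Observing process 2 until it is idle has expected cost 3. Let $\gamma\to\infty$.
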